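\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{myTheorem}{Theorem}[section]
\newtheorem{myProp}[myTheorem]{Proposition}
\theoremstyle{definition}
\newtheorem{myRem}[myTheorem]{Remark}

\def\HH{\mathrm{H}}
\def\LL{\mathrm{L}}
\def\R{\mathbb{R}}
\def\E{\mathrm{E}}
\def\F{\mathrm{F}}
\def\B{\mathrm{B}}
\def\CC{\mathrm{C}}
\def\dd{\,\mathrm{d}}
\def\Uad{\mathcal{U}_{ad}}

\title{The price of a wrong diffusion coefficient\\ in optimal crop protection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the crop protection model of Almeida, Jacob de Cordemoy, Moussa and Vauchelet, the optimal intervention zone depends on a diffusion coefficient $D$. We ask how much is lost when the zone is designed with a wrong value $D_0$. We prove that, for every bounded Lipschitz field and every budget, this zone achieves an explicit fraction $\Gamma(D/D_0)$ of the optimal gain. In particular one zone, a superlevel set of the torsion function, achieves more than $77\%$ of the optimal gain for all values of $D$ at once. The function $\Gamma$ is the best possible dimension-free bound, and it is also the best possible bound in each dimension $n\geq2$ if the diffusivity may vary in space. Underestimating $D$ is much more costly than overestimating it: for homogeneous fields of fixed dimension $n\geq 2$, the worst-case fraction is equivalent to $(\log\theta)^2/(2n\theta)$ as $\theta=D/D_0\to\infty$.
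\end{abstract}

\textbf{Keywords:} Optimal control, parameter uncertainty, bang-bang controls, torsion function, Picone identity, sharp constants.

\textbf{AMS Classification:} 49K40; 49K20; 35J25; 35B51; 35Q92.

\section{Introduction}

\paragraph{Motivation}
Almeida, Jacob de Cordemoy, Moussa and Vauchelet~\cite{AJMV} introduced a model for placing intervention zones, such as reservoirs of predators, in a crop field. They showed that the best zone is a superlevel set of an adjoint state. Their description involves neither the length of the season nor the rate at which the protection degrades. Apart from the field and the budget, it involves a single parameter, the diffusion coefficient $D$. This parameter is hard to measure, and it may change after the zone has been installed.

It is therefore natural to ask whether $D$ needs to be known at all. Is there a zone that is nearly optimal for every $D$? If $D$ has to be guessed, what does a wrong guess cost, and on which side is it safer to err? We answer these questions below.

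\paragraph{Description of the problem}
We call \emph{field} a pair $(\Omega,a)$, where $\Omega\subset\R^n$, $n\geq1$, is a nonempty bounded connected Lipschitz open set and $a\in C^\infty(\R^n)$ is positive. We write $A:=-\mathrm{div}(a\nabla\,\cdot)$. The field is \emph{homogeneous} if $a\equiv1$, which is the setting of~\cite{AJMV}. Given $\alpha,T,D>0$ and a budget $L\in\,]0,|\Omega|[$, the admissible controls are
$$
\Uad:=\Big\{u\in\LL^\infty(\Omega)\ \Big|\ 0\leq u\leq1,\ \int_\Omega u\leq L\Big\}.
$$
The protection $p_u$ solves
\begin{equation}\label{model}
\arraycolsep=2pt
\left\{\begin{array}{rcll}
p_u+DAp_u&=&\mathrm{e}^{-\alpha(1-u)t}&\text{ in }\Omega\times]0,T[,\\
p_u&=&1&\text{ on }\partial\Omega\times]0,T[,
\end{array}\right.
\end{equation}
and the aim is to maximize $\mathcal{J}_D(u):=\int_0^T\!\int_\Omega p_u$. Part of this quantity is obtained with no intervention, so we measure a control by its \emph{gain} $\mathcal{G}_D(u):=\mathcal{J}_D(u)-\mathcal{J}_D(0)$.

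For $D\in\,]0,\infty]$, let $v_D\in\HH^1_0(\Omega)$ solve
\begin{equation}\label{vD}
Av_D+D^{-1}v_D=1\quad\text{in }\Omega .
\end{equation}
For finite $D$, the adjoint state is $q_D:=v_D/D$. The function $v_\infty$ is the \emph{torsion function} of the field. Let $\E_D$ be the superlevel set of $v_D$ of measure $L$. For finite $D$, its characteristic function is the optimal control (see~\cite{AJMV} and Proposition~\ref{reduction}). We call $\E_\infty$ the \emph{torsion zone}. If the zone is designed with $D_0\in\,]0,\infty]$ while the true coefficient is $D\in\,]0,\infty[$, its \emph{efficiency} is
$$
\mathcal{E}(D,D_0):=\frac{\mathcal{G}_D(\chi_{\E_{D_0}})}{\max_{u\in\Uad}\mathcal{G}_D(u)} .
$$

\paragraph{Notations}
We write $\chi_\F$ for the characteristic function of a set $\F$, and $x_+:=\max(x,0)$. Functions of $\HH^1_0$ are extended by zero. For $s\geq0$ we set
$$
f_\theta(s):=1-(1+\theta s)^{-1/\theta}\quad(\theta>0),\qquad f_0(s):=1-\mathrm{e}^{-s},
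$$
so that $f_1(s)=s/(1+s)$. More generally, formulas containing $1/\theta$ are understood as limits when $\theta=0$. We define
\begin{equation}\label{Gamma}
\Gamma(\theta):=\min_{s>0}\frac{f_1(s)}{f_\theta(s)}\quad(0\leq\theta\leq1),\qquad
\Gamma(\theta):=\min_{s>0}\frac{f_\theta(s)}{f_1(s)}\quad(\theta\geq1).
\end{equation}
This function increases on $[0,1]$ and decreases on $[1,\infty[$. It satisfies (see Appendix~\ref{appGamma})
$$
\Gamma(0)=0.7701\ldots,\qquad\Gamma(\tfrac12)=\tfrac89,\qquad\Gamma(1)=1,\qquad\Gamma(2)=2\sqrt2-2,
$$
and $\Gamma(\theta)\sim(\log\theta)/\theta$ as $\theta\to\infty$. Finally, $\gamma_n(\theta)$ is the infimum of $\mathcal{E}(D,D_0)$ over all homogeneous fields of $\R^n$ and all budgets. By dilation, it depends on $D$ and $D_0$ only through $\theta=D/D_0$.

\paragraph{Main results}
The following theorem gives the cost of a wrong coefficient.

\begin{myTheorem}\label{main}
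For every field, every budget $L\in\,]0,|\Omega|[$, every $D\in\,]0,\infty[$ and every $D_0\in\,]0,\infty]$,
\begin{equation}\label{mainineq}
\mathcal{E}(D,D_0)\geq\Gamma(\theta),\qquad\text{where }\theta:=D/D_0 .
\end{equation}
In particular, the torsion zone satisfies
$$
\mathcal{G}_D(\chi_{\E_\infty})\geq\Gamma(0)\max_{u\in\Uad}\mathcal{G}_D(u)\qquad\text{for all }D,\alpha,T>0 .
$$
Moreover:
\begin{enumerate}[label={\rm(\roman*)}]
\item\label{item1} For every $\theta\geq0$, one has $\lim_{n\to\infty}\gamma_n(\theta)=\Gamma(\theta)$.
\item\label{item2} For every $\theta\geq0$ and every $n\geq2$, the infimum of $\mathcal{E}(D,D_0)$ over all budgets and all fields of $\R^n$, homogeneous or not, equals $\Gamma(\theta)$.
\item\label{item3} For every fixed $n\geq2$, one has $\displaystyle\gamma_n(\theta)\sim\frac{(\log\theta)^2}{2n\theta}$ as $\theta\to\infty$.
\end{enumerate}
\end{myTheorem}

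Thus overestimating $D$, by any factor, costs less than $23\%$ of the gain. Underestimating it can cost almost all of the gain, even for homogeneous planar fields. We do not determine the exact value of $\gamma_n(\theta)$ for fixed $n$ and $\theta\neq1$. For the torsion zone in the plane, we show that $0.770<\gamma_2(0)<0.872$ (Remark~\ref{plane}).

\paragraph{Earlier work}
The dependence of the zone on $D$ is not studied in~\cite{AJMV}, but known results indicate that it can be strong. In a homogeneous field, $q_D$ is governed by the distance to the boundary for small $D$~\cite{Var} and by the torsion function for large $D$. The second of these functions can have arbitrarily many local maxima while the first has only one~\cite{ELR}. A surface that is a level surface of $q_D$ for every $D$ is a stationary isothermic surface, and under mild geometric assumptions this forces $\Omega$ to be a ball~\cite{MS}.

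The closest estimate we know is due to van den Berg, Bucur and Kappeler~\cite{BBK}. They compare $v_D$ and $v_\infty$ pointwise, with a constant depending on $n$ and on $D\lambda_1(\Omega)$, where $\lambda_1$ is the first Dirichlet eigenvalue. The resulting efficiency bound tends to $0$ with $D\lambda_1(\Omega)$. The same is true of the elementary comparison $v_\infty/(D+\max v_\infty)\leq q_D\leq v_\infty/D$. Together with Jensen's inequality, the lower bound in this comparison does give the constant $\Gamma(0)$ in the limit $L\to0$ for a fixed field. The difficulty lies in general budgets, because $q_D$ can be close to $0$ at points where $v_\infty/D$ is large, as happens near the boundary of a large disk. On the side of applications, the sensitivity of an optimal harvesting problem to the diffusion coefficient is examined numerically in~\cite{AB}, and shape optimization with an uncertain source is studied in~\cite{BBV}. We know of no earlier efficiency bound that is uniform in the field, the budget and $D$.

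\paragraph{Summary of the methodology}
Although our proofs use no probability, it explains the form of $\Gamma$. One has $q_D(x)=1-\mathbb{E}_x\mathrm{e}^{-\tau/D}$, where $\tau$ is the exit time from $\Omega$ of the diffusion generated by $-A$. If $\tau$ is exponential with mean $sD$, then $q_D=f_1(s)$. If $\tau$ is deterministic and gives the same value of $v_{D_0}$, then $q_D=f_\theta(s)$. Theorem~\ref{main} says that confusing these two kinds of points is the worst possible mistake.

The comparison with deterministic times holds pointwise. The comparison with exponential times does not, and we prove two integrated substitutes. For $\theta\leq1$, we use a truncated form of Picone's identity (see, e.g.,~\cite{AH}) to bound a harmonic-type mean of $q_D$ on the zone. For $\theta>1$, we prove a localized version of Hoffman's inequality~\cite{Hof}, which bounds the sum of the entries of the $k$-th power of a symmetric nonnegative matrix by the sum of the $k$-th powers of its row sums. The nearly extremal fields join a ball to a perforated cube~\cite{CM}. Perforations were used in a similar way in~\cite{HLP} to flatten the torsion function.

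\paragraph{Paper structure}
Section~\ref{prelim} contains the comparison results, and Theorem~\ref{main} is proved in Section~\ref{proof}. Section~\ref{add} treats a parabolic version of the model and collects some remarks. Appendix~\ref{appCM} deals with perforated domains and Appendix~\ref{appGamma} with the function $\Gamma$.

\section{Preliminary results}\label{prelim}

By elliptic regularity, $v_D\in C^\infty(\Omega)\cap C(\overline\Omega)$. By the strong maximum principle, $v_D>0$ in $\Omega$ and $1-v_D/D>0$ on $\overline\Omega$. The gradient and the Hessian of $v_D$ vanish a.e.\ on each level set, whereas $Av_D>0$. Hence the level sets are negligible and $\E_D$ is well defined. The next statement is due to~\cite{AJMV} when $a\equiv1$.

\begin{myProp}\label{reduction}
For $D\in\,]0,\infty[$, the control $\chi_{\E_D}$ maximizes $\mathcal{G}_D$ on $\Uad$, and
$$
\mathcal{E}(D,D_0)=\int_{\E_{D_0}}q_D\ \Big/\int_{\E_D}q_D .
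$$
\end{myProp}

\begin{proof}
Testing the equation of $p_u-p_0$ with $q_D$ gives
$$
\mathcal{G}_D(u)=\int_\Omega q_D\,\varphi_T(u),\qquad\text{where }\varphi_T(u):=\int_0^T\big(\mathrm{e}^{-\alpha(1-u)t}-\mathrm{e}^{-\alpha t}\big)\dd t .
$$
The function $\varphi_T$ is convex and vanishes at $0$. Thus $\mathcal{G}_D(u)\leq\varphi_T(1)\int_\Omega q_Du$, with equality for characteristic functions. The last integral is maximal on $\Uad$ for $u=\chi_{\E_D}$.
\end{proof}

The dilation $x\mapsto x/\sqrt D$ preserves efficiency and homogeneity. \emph{Until the end of Section~\ref{proof}, we therefore take $D=1$ and $D_0=1/\theta$.} We write $q:=q_D$ and $v:=v_{D_0}$, so that
\begin{equation}\label{system}
Aq=1-q,\qquad Av=1-\theta v,\qquad\text{and we set}\quad m:=\frac{v}{1-\theta v}.
\end{equation}
The functions $m$ and $v$ have the same superlevel sets. Both right-hand sides in~\eqref{system} lie between two positive constants. By the maximum principle, so does $v/q$.

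We start with the pointwise comparison, which is an analytic form of Jensen's inequality.

\begin{myProp}\label{jensen}
In $\Omega$, one has $q\leq f_\theta(m)$ if $\theta\leq1$, and $q\geq f_\theta(m)$ if $\theta\geq1$.
\end{myProp}

\begin{proof}
We have $f_\theta(m)=h(v)$, where $h(v):=1-(1-\theta v)^{1/\theta}$. This function vanishes on $\partial\Omega$ and satisfies
$$
A(h(v))+h(v)=1-h''(v)\,a|\nabla v|^2 .
$$
Since $h$ is concave for $\theta\leq1$ and convex for $\theta\geq1$, the maximum principle gives the result.
\end{proof}

The next inequality is the key to the case where $D$ is overestimated.

\begin{myProp}\label{key}
Let $\theta\in[0,1]$ and $s>0$. Set $\xi:=s/(1+\theta s)$, $\eta:=s/(1+s)$ and $\E:=\{m>s\}=\{v>\xi\}$. Then
\begin{equation}\label{keyineq}
\int_\E\frac{1-q}{\min(q,\eta)}\leq\frac1\xi\int_\E(1-\theta v).
\end{equation}
\end{myProp}

\begin{proof}
Let $y:=v/\xi$ and $z:=q/\eta$. Then $\E=\{y>1\}$ and
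\begin{equation}\label{yz}
Ay=\frac1s+\theta(1-y),\qquad Az=\frac1s+(1-z).
\end{equation}
Set $\bar y:=\min(y,1)$ and $\bar z:=\min(z,1)$. The ratio $\bar y/\bar z$ lies between two positive constants, so that
$$
\rho:=\bar y\,Ay-\frac{\bar y^2}{\bar z}\,Az
$$
is bounded. Inequality~\eqref{keyineq} reads $\int_\E\rho\geq0$. We first prove this with $\E$ replaced by $\mathrm{U}:=\{y>z\}$.

Let $\ell(x):=\log x$ for $0<x\leq1$ and $\ell(x):=x-1$ for $x\geq1$. Set $\Psi:=\ell(y)-\ell(z)$. Then
$$
\mathrm{U}=\{\Psi>0\},\qquad\nabla\Psi=\frac{\nabla y}{\bar y}-\frac{\nabla z}{\bar z}.
$$
For $\varepsilon>0$, let $H(x):=\min(x_+/\varepsilon,1)$, and consider
$$
\psi_1:=\bar y\,H(\Psi),\qquad\psi_2:=\frac{\bar y^2}{\bar z}\,H(\Psi).
$$
These functions are locally Lipschitz in $\Omega$, with $0\leq\psi_i\leq Cy$ and $|\nabla\psi_i|\leq C_\varepsilon(|\nabla y|+|\nabla z|)$. Hence they belong to $\HH^1_0(\Omega)$. Testing the equation of $y$ with $\psi_1$ and that of $z$ with $\psi_2$, and subtracting, we get
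\begin{equation}\label{tested}
\int_\Omega H(\Psi)\rho=\int_\Omega aH'(\Psi)\,\bar y^2|\nabla\Psi|^2+\int_{\mathrm{U}}aH(\Psi)\Big[\nabla y\cdot\nabla\bar y-\nabla z\cdot\nabla\frac{\bar y^2}{\bar z}\Big].
\end{equation}
At almost every point of $\mathrm{U}$, either $y\geq1$ and $\nabla\bar y=0$, or $z<y<1$ and $\nabla z=\nabla\bar z$. In both cases $\nabla z\cdot\nabla\bar y=\nabla\bar z\cdot\nabla\bar y$. We also have $\nabla y\cdot\nabla\bar y=|\nabla\bar y|^2$ and $\nabla z\cdot\nabla\bar z=|\nabla\bar z|^2$. The bracket in~\eqref{tested} is therefore equal to $|\nabla\bar y-(\bar y/\bar z)\nabla\bar z|^2$. Both terms on the right of~\eqref{tested} are nonnegative, and letting $\varepsilon\to0$ gives $\int_{\mathrm{U}}\rho\geq0$.

We now compare $\mathrm{U}$ with $\E$, using~\eqref{yz} and $0\leq\theta\leq1$. On $\mathrm{U}\setminus\E$ we have $z<y\leq1$. Hence $0<Ay\leq Az$ and
$$
\rho=y\Big(Ay-\frac yzAz\Big)\leq0 .
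$$
On $\E\setminus\mathrm{U}$ we have $z\geq y>1$. Hence
$$
\rho=Ay-Az=(z-1)-\theta(y-1)\geq0 .
$$
It follows that $\int_\E\rho\geq\int_{\mathrm{U}}\rho\geq0$.
\end{proof}

When $D$ is underestimated, we need instead an upper bound on the optimal gain.

\begin{myProp}\label{major}
Let $\theta>1$. For $l\in[0,|\Omega|]$, let $\E(l)$ be the superlevel set of $v$ of measure $l$. Then, for every measurable $\F\subset\Omega$,
$$
\int_\F q\leq\int_{\E(|\F|)}f_1(m).
$$
\end{myProp}

\begin{proof}
Let $r:=1/\theta$ and $P:=(I+rA)^{-1}$, with Dirichlet conditions. This operator is self-adjoint and preserves positivity, and $q_0:=P1=\theta v$ takes its values in $[0,1[$. We claim that, for all integers $k\geq0$ and all measurable $\F\subset\Omega$,
\begin{equation}\label{walks}
\int_\F P^k1\leq\int_{\E(|\F|)}q_0^k .
\end{equation}
This is clear for $k=0$. Assume it for some $k$, and set $\psi:=P^k1$. Let $\beta\geq0$, let $\E'$ be a superlevel set of $q_0$, and let $\F':=\E'\cap\{\psi>\beta\}$. Since $\E(|\F'|)\subset\E'$,
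$$
\int_{\E'}(\psi-\beta)_+=\int_{\F'}(\psi-\beta)\leq\int_{\E(|\F'|)}(q_0^k-\beta)\leq\int_{\E'}(q_0^k-\beta)_+ .
$$
Integrating over the levels of $q_0$ gives
\begin{equation}\label{layer}
\int_\Omega q_0(\psi-\beta)_+\leq\int_\Omega q_0(q_0^k-\beta)_+ .
\end{equation}
Now write $\E(|\F|)=\{q_0>c\}$ with $c\geq0$, and choose $\beta:=c^k$ (with $\beta=1$ if $k=0$). We have $0\leq P\chi_\F\leq q_0$ and $\int_\Omega P\chi_\F=\int_\F q_0\leq\int_{\{q_0>c\}}q_0$. Together with~\eqref{layer}, this gives
$$
\int_\F P\psi=\int_\Omega\psi\,P\chi_\F\leq\beta\int_{\{q_0>c\}}q_0+\int_\Omega q_0(\psi-\beta)_+\leq\int_{\{q_0>c\}}q_0^{k+1}.
$$
Hence~\eqref{walks} holds for all $k$.

The equation of $q$ can be written $q=rP1+(1-r)Pq$. Thus $q=r\sum_{k\geq1}(1-r)^{k-1}P^k1$, with uniform convergence. The result follows from~\eqref{walks}, since
\[
r\sum_{k\geq1}(1-r)^{k-1}q_0^k=\frac{v}{1-\theta v+v}=f_1(m).\qedhere
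\]
\end{proof}

\section{Proof of Theorem~\ref{main}}\label{proof}

We first prove the lower bound. Let $\E=\{m>s\}$, with $s>0$, be the zone $\E_{D_0}$, and let $\E^*:=\E_D$ be the optimal zone. We denote by $g$ and $g^*$ the mean values of $q$ on $\E$ and $\E^*$. By Proposition~\ref{reduction}, the efficiency is $g/g^*$.

\begin{proof}[Proof of~\eqref{mainineq} for $\theta\leq1$]
It is enough to find $\sigma>0$ such that
\begin{equation}\label{sigma}
g^*\leq f_\theta(\sigma)\qquad\text{and}\qquad g\geq f_1(\sigma).
\end{equation}
Let $\xi$ and $\eta$ be as in Proposition~\ref{key}, and set
$$
W:=1-q,\qquad b:=1-f_\theta(s),\qquad Z:=\min(1,W/b),\qquad\zeta:=\frac1L\int_\E Z\in\,]0,1].
$$
We define $\sigma$ by $1-f_\theta(\sigma)=b\zeta$, that is,
\begin{equation}\label{defsigma}
\sigma=s\zeta^{-\theta}+\frac{\zeta^{-\theta}-1}{\theta}.
\end{equation}
By Proposition~\ref{jensen}, $W\geq b$ outside $\E$. Therefore
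$$
\int_{\E^*}W\geq bL-\int_\Omega(b-W)_+=bL-\int_\E(b-W)_+=bL\zeta ,
$$
which is the first inequality in~\eqref{sigma}.

For the second one, we estimate both sides of~\eqref{keyineq}. On $\E$ we have $1-\theta v\leq1-\theta\xi=b^\theta$, and Proposition~\ref{jensen} gives $1-\theta v\leq W^\theta$. Hence $1-\theta v\leq(bZ)^\theta$ on $\E$. Since $\xi=sb^\theta$ and $x\mapsto x^\theta$ is concave,
\begin{equation}\label{right}
\frac1{L\xi}\int_\E(1-\theta v)\leq\frac1{Ls}\int_\E Z^\theta\leq\frac{\zeta^\theta}s .
\end{equation}
The integrand on the left of~\eqref{keyineq} is $\Phi(W)$, where
$$
\Phi(x):=\max\Big(\frac x\eta,\frac x{1-x}\Big),\qquad0\leq x<1 .
$$
The function $\Phi$ is convex. It is linear on $[0,1-\eta]$, and this interval contains $[0,b]$ because $f_1\leq f_\theta$. As $W/Z=\max(W,b)<1$, it follows that $\Phi(W)=Z\,\Phi(W/Z)$. Jensen's inequality for the probability measure $Z\dd x/(L\zeta)$ on $\E$ gives
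\begin{equation}\label{left}
\frac1L\int_\E\Phi(W)\geq\zeta\,\Phi\Big(\frac{1-g}\zeta\Big)\geq\Big(\frac1{1-g}-\frac1\zeta\Big)^{-1},
\end{equation}
where $0<1-g<\zeta$. Combining~\eqref{keyineq}, \eqref{right} and~\eqref{left}, we obtain
$$
\frac1{1-g}\geq\frac1\zeta+s\zeta^{-\theta}.
$$
Finally, $(x^\theta-1)/\theta\leq x-1$ for $x>0$ and $\theta\in[0,1]$. Taking $x=1/\zeta$ and using~\eqref{defsigma}, we see that the right-hand side is at least $1+\sigma$. Thus $g\geq f_1(\sigma)$.
\end{proof}

\begin{proof}[Proof of~\eqref{mainineq} for $\theta>1$]
Proposition~\ref{major} gives $\int_{\E^*}q\leq\int_\E f_1(m)$. Hence
\begin{equation}\label{infratio}
\frac g{g^*}\geq\inf_\Omega\frac q{f_1(m)} .
\end{equation}
By Proposition~\ref{jensen}, $q\geq f_\theta(m)\geq\Gamma(\theta)f_1(m)$, which concludes the proof.
\end{proof}

The upper bounds in items~\ref{item1}, \ref{item2} and~\ref{item3} all come from the following construction.

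\begin{myProp}\label{construct}
Let $n\geq2$ and $\theta\geq0$. Let $(\B,a)$ be a field, where $\B\subset\R^n$ is a ball, and let $Q$ and $M$ be the maxima of its functions $q$ and $m$. For every $\varepsilon>0$, there exist a field of $\R^n$, homogeneous if $a\equiv1$, and a budget for which the efficiency is at most
$$
\min\Big(\frac{f_1(M)}Q,\frac Q{f_1(M)}\Big)+\varepsilon .
$$
\end{myProp}

\begin{proof}
After modifying $a$ away from $\overline\B$, we may assume that $a=1$ outside a compact set. Fix $s>0$ with $s\neq M$, and a large cube $\CC$ placed as in Proposition~\ref{glue}. That proposition, with $\lambda\in\{1,\theta\}$, provides fields $(\Omega_k,a)$ whose functions $q^{(k)}$ and $v^{(k)}$ converge in $\LL^1(\R^n)$ to continuous functions $\hat q$ and $\hat v$ vanishing outside $\B\cup\CC$. These satisfy
$$
\max_\B\hat q=Q,\quad\max_\B\hat v=\frac M{1+\theta M},\quad\max_\CC\hat q\leq f_1(s),\quad\max_\CC\hat v\leq\frac s{1+\theta s},
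$$
and the last two maxima tend to their upper bounds as the side of $\CC$ tends to infinity.

Set $(O,O'):=(\CC,\B)$ if $s>M$, and $(O,O'):=(\B,\CC)$ if $s<M$. If $\CC$ is large enough, there exists $c$ with $\max_{O'}\hat v<c<\max_O\hat v$. Let $0<L<|\{\hat v>c\}|$. For large $k$ we have $|\{v^{(k)}>c\}|>L$, so the designed zone $\E^{(k)}$ of $\Omega_k$ is contained in $\{v^{(k)}>c\}$. By convergence in measure, $|\E^{(k)}\setminus O|\to0$. Hence
$$
\limsup_{k\to\infty}\frac1L\int_{\E^{(k)}}q^{(k)}\leq\max_O\hat q .
$$
Let $\F$ be the ball of measure $L$ centered at a point where $\hat q$ attains its maximum over $O'$. The control $\chi_{\F\cap\Omega_k}$ is admissible, and $L^{-1}\int_\F q^{(k)}\to L^{-1}\int_\F\hat q$. This limit tends to $\max_{O'}\hat q$ as $L\to0$. Choosing $L$ small and then $k$ large, we obtain an efficiency at most $\max_O\hat q/\max_{O'}\hat q$, up to an arbitrarily small error. It remains to let the side of $\CC$ tend to infinity, and then $s$ tend to $M$ from either side.
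\end{proof}

\begin{proof}[Proof of items~\ref{item1} and~\ref{item2}]
Let $s$ attain the minimum in~\eqref{Gamma}, and set $\tau:=\theta^{-1}\log(1+\theta s)$. By~\eqref{mainineq} and Proposition~\ref{construct}, it suffices to find fields $(\B,a)$ for which $M\to s$ and $Q\to f_\theta(s)=1-\mathrm{e}^{-\tau}$.

Suppose that the torsion function $w$ of $(\B,a)$ satisfies $\max w=\tau$ and $a|\nabla w|^2\leq\delta$. For $\nu>0$,
$$
A\mathrm{e}^{-\nu w}=-\big(\nu+\nu^2a|\nabla w|^2\big)\mathrm{e}^{-\nu w}.
$$
For $\lambda>0$, let $W_\lambda$ solve $AW_\lambda+\lambda W_\lambda=0$ in $\B$, with $W_\lambda=1$ on $\partial\B$. The maximum principle gives
\begin{equation}\label{determ}
\mathrm{e}^{-\lambda w}\leq W_\lambda\leq\mathrm{e}^{-\lambda w/(1+\lambda\delta)} .
\end{equation}
We have $q=1-W_1$. Moreover $1+\theta m=1/W_\theta$ if $\theta>0$, and $m=w$ if $\theta=0$. Hence $Q\to1-\mathrm{e}^{-\tau}$ and $M\to s$ as $\delta\to0$.

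For item~\ref{item1}, take $a\equiv1$ and the ball of radius $\sqrt{2n\tau}$ centered at the origin. Then $w=\tau-|x|^2/(2n)$ and we can take $\delta=2\tau/n$, which tends to $0$ as $n\to\infty$.

For item~\ref{item2}, take the unit ball of $\R^n$ and $a(x):=\kappa(|x|^2+c)$, where $\kappa>0$ and $c:=(\mathrm{e}^{2n\kappa\tau}-1)^{-1}$. Then
$$
w(x)=\frac1{2n\kappa}\log\frac{1+c}{|x|^2+c},\qquad\max w=\tau,\qquad a|\nabla w|^2\leq\frac1{n^2\kappa},
$$
and we let $\kappa\to\infty$.
\end{proof}

For the last item, let $N(R)$ denote the mean value of $\mathrm{e}^{x_1}$ on the sphere $\{|x|=R\}$ of $\R^n$. The function $N(|x|)$ is the radial solution of $\Delta N=N$ equal to $1$ at the origin. Moreover $N$ is increasing, $N(R)\leq\mathrm{e}^R$, and $\log N(R)\sim R$ as $R\to\infty$. In a homogeneous ball of radius $R$, the function $q$ is $1-N(|x|)/N(R)$, and its maximum is
$$
K(R):=1-\frac1{N(R)}\sim\frac{R^2}{2n}\qquad\text{as }R\to0 .
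$$

\begin{proof}[Proof of item~\ref{item3}]
Fix $\delta\in\,]0,1/2[$. For the upper bound, consider the homogeneous ball of radius $R=(1+\delta)\theta^{-1/2}\log\theta$. We have $Q=K(R)$ and $1+\theta M=N(\sqrt\theta R)=\theta^{1+\delta+o(1)}$, so that $f_1(M)\to1$. Proposition~\ref{construct} gives
$$
\gamma_n(\theta)\leq\big((1+\delta)^2+o(1)\big)\frac{(\log\theta)^2}{2n\theta}.
$$

For the lower bound, consider any homogeneous field and $\theta>1$. Set $V:=1-\theta v=1/(1+\theta m)$ in $\Omega$ and $V:=1$ outside. Then $V$ is continuous, $0<V\leq1$, and $\Delta V=\theta V$ in $\Omega$. We claim that, for all $x_0\in\Omega$ and $R>0$, with $K=K(R)$,
\begin{equation}\label{improved}
q(x_0)\geq K\Big(1-(1+\theta K)\,\mathrm{e}^{\sqrt\theta R}\,V(x_0)\Big).
\end{equation}

Let $\B_r$ be the ball of radius $r$ centered at $x_0$. It need not be contained in $\Omega$. Let $h$ solve $\Delta h=\theta h$ in $\B_r$, with $h=V$ on $\partial\B_r$. Then $h\leq1$, so $h\leq V$ on $\partial(\Omega\cap\B_r)$, and therefore $h(x_0)\leq V(x_0)$. The mean value of $V$ on $\partial\B_r$ equals $N(\sqrt\theta r)h(x_0)$. It is thus at most $\mathrm{e}^{\sqrt\theta r}V(x_0)$.

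Now let $\tilde q,\psi\in\HH^1_0(\B_R)$ solve $\tilde q-\Delta\tilde q=1$ and $\psi-\Delta\psi=V$. The Green function of $1-\Delta$ in $\B_R$ with pole $x_0$ is radial and nonnegative, and its integral is $\tilde q(x_0)=K$. The bound on the spherical means gives $\psi(x_0)\leq K\mathrm{e}^{\sqrt\theta R}V(x_0)$. The function $\underline q:=\tilde q-KV-\theta K\psi$ satisfies
$$
\underline q-\Delta\underline q=1-KV\leq1\quad\text{in }\Omega\cap\B_R .
$$
It is nonpositive on $\partial(\Omega\cap\B_R)$, because $\tilde q=0$ on $\partial\B_R$ and $\tilde q\leq K=KV$ on $\partial\Omega$. Hence $q(x_0)\geq\underline q(x_0)$, which proves~\eqref{improved}.

We distinguish two cases, in which the error terms depend only on $n$, $\delta$ and $\theta$. If $m(x_0)\geq\theta^{-\delta}$, then $V(x_0)\leq\theta^{\delta-1}$. We apply~\eqref{improved} with $R=(1-2\delta)\theta^{-1/2}\log\theta$. Then $\theta K=O((\log\theta)^2)$ and $\mathrm{e}^{\sqrt\theta R}V(x_0)\leq\theta^{-\delta}$, so that
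$$
\frac{q(x_0)}{f_1(m(x_0))}\geq q(x_0)\geq\big((1-2\delta)^2-o(1)\big)\frac{(\log\theta)^2}{2n\theta}.
$$
If $m(x_0)<\theta^{-\delta}$, Proposition~\ref{jensen} and the concavity of $f_\theta$ give
$$
\frac{q(x_0)}{f_1(m(x_0))}\geq\frac{f_\theta(m(x_0))}{m(x_0)}\geq\theta^\delta f_\theta(\theta^{-\delta})\sim(1-\delta)\,\theta^\delta\,\frac{\log\theta}\theta,
$$
which exceeds the previous bound for large $\theta$. We conclude by using~\eqref{infratio} and letting $\delta\to0$.
\end{proof}

\section{Additional results and remarks}\label{add}

Model~\eqref{model} assumes that the protection reaches its equilibrium instantly. Without this assumption, the torsion zone still has a uniform guarantee. We do not claim that the constant below is sharp.

\begin{myProp}\label{parabolic}
Let $\varepsilon>0$. Add the term $\varepsilon\partial_tp_u$ to the left-hand side of the equation in~\eqref{model}, impose $p_u(\cdot,0)=1$, and let $\mathcal{G}_{D,\varepsilon}$ be the corresponding gain. Then, for every field, every budget and all $D,\alpha,T>0$,
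$$
\mathcal{G}_{D,\varepsilon}(\chi_{\E_\infty})\geq\frac12\sup_{u\in\Uad}\mathcal{G}_{D,\varepsilon}(u).
$$
\end{myProp}

\begin{proof}
Write $w:=v_\infty$ and $\E:=\E_\infty=\{w>s\}$. Let $\mathrm{e}^{-tA}$ be the Dirichlet semigroup, and set
$$
U_t:=\int_0^t\mathrm{e}^{-\sigma A}1\dd\sigma=w-\mathrm{e}^{-tA}w,\qquad\mu(t):=\frac1L\int_\E U_t .
$$
We have $w\leq s+(w-s)_+$, and the semigroup is a positive contraction of $\LL^1(\Omega)$. Hence $\int_\E\mathrm{e}^{-tA}w\leq sL\mu'(t)+\int_\E(w-s)$, that is, $\mu+s\mu'\geq s$. For $t>0$ and $c:=\min(s,t)$, it follows that
$$
\mu(t)\geq s(1-\mathrm{e}^{-t/s})\geq\frac{st}{s+t}\geq\frac{ct}{c+t}.
$$
Moreover $0\leq U_t\leq\min(w,t)$, so that $U_t\leq c$ outside $\E$. For $u\in\Uad$, we deduce
\begin{equation}\label{half}
\int_\Omega uU_t\leq cL+\int_\E(U_t-c)_+\leq cL+\Big(1-\frac ct\Big)L\mu(t)\leq2\int_\E U_t .
\end{equation}
The function $k(\sigma):=\mathrm{e}^{-\sigma}\varphi_{T-\varepsilon\sigma}(1)$ decreases to $0$ on $[0,T/\varepsilon]$. Duhamel's formula, convexity and an integration by parts give
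\begin{align*}
\mathcal{G}_{D,\varepsilon}(u)&=\int_0^{T/\varepsilon}\mathrm{e}^{-\sigma}\int_\Omega\varphi_{T-\varepsilon\sigma}(u)\,\mathrm{e}^{-\sigma DA}1\dd x\dd\sigma\\
&\leq\frac1D\int_0^{T/\varepsilon}|k'(\sigma)|\int_\Omega uU_{D\sigma}\dd x\dd\sigma,
\end{align*}
with equality for $u=\chi_\E$. The result follows from~\eqref{half}.
\end{proof}

\begin{myRem}
For $\theta=0$, Proposition~\ref{key} has a simple consequence, which in the original variables reads
$$
\frac1{|\{v_\infty>s\}|}\int_{\{v_\infty>s\}}\frac1{q_D}\leq1+\frac Ds\qquad\text{for }D>0\text{ and }0<s<\max v_\infty .
$$
Thus the bound $q_D\geq s/(s+D)$ on $\{v_\infty>s\}$, which is false pointwise, is true in harmonic mean.
\end{myRem}

\begin{myRem}
The torsion zone does not depend on $D$, so its guarantee can be integrated with respect to $D$. If $D$ is random, with any law, the expected gain of $\E_\infty$ is at least $\Gamma(0)$ times that of a farmer who learns $D$ before placing the zone. The same holds when the protection is a sum of contributions of several species with different coefficients.
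\end{myRem}

\begin{myRem}\label{plane}
Take $n=2$, $\theta=0$ and the homogeneous disk of radius $2\sqrt2$. Then $M=2$ and $N(2\sqrt2)=\sum_{k\geq0}2^k/(k!)^2>17/4$, so that $Q>13/17$. Theorem~\ref{main} and Proposition~\ref{construct} give
$$
0.770<\Gamma(0)\leq\gamma_2(0)\leq\frac{34}{39}<0.872 .
$$
\end{myRem}

\begin{myRem}
No rule that ignores $D$ can guarantee $91\%$ of the optimal gain in all fields, even if it uses controls other than the zones $\E_{D_0}$. To see this, apply Proposition~\ref{glue} with $s=1$, $\lambda\in\{3,1/100\}$, a large cube, and a ball satisfying~\eqref{determ} with $\max w=0.7$ and $\delta$ small. Take a small budget. The maxima of the limit of $q_D$ on the cube and on the ball are close to $1/(1+D)$ and $1-\mathrm{e}^{-0.7/D}$. Suppose that a control spends a fraction $x$ of the budget in the ball. Up to arbitrarily small errors, it achieves at most a fraction $1-0.145(1-x)$ of the optimal gain for $D=1/3$, and at most $1-0.295x$ for $D=100$. One of these two numbers is less than $0.903$. The best guarantee over all such rules therefore lies between $\Gamma(0)$ and $0.91$. We leave its exact value open.
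\end{myRem}

\appendix

\section{Perforated domains}\label{appCM}

We use the following result of Cioranescu and Murat~\cite{CM}.

\begin{myTheorem}\label{CMthm}
Let $n\geq2$, let $\CC\subset\R^n$ be an open cube and let $\mu>0$. Divide $\CC$ into $k^n$ equal cubes, and let $\CC_k$ be obtained from $\CC$ by removing a closed ball of radius $r_k$ at the center of each of them. The radii $r_k=o(1/k)$ can be chosen so that, for every $f\in\LL^2(\CC)$, the solutions $w_k\in\HH^1_0(\CC_k)$ of $-\Delta w_k=f$ converge weakly in $\HH^1_0(\CC)$ to the solution of $-\Delta w+\mu w=f$.
\end{myTheorem}

\begin{myProp}\label{glue}
Let $n\geq2$, $s>0$, and let $\Lambda\subset[0,\infty[$ be finite. Let $\B$ be a ball and $\CC$ a cube with disjoint closures, such that the line through their centers is orthogonal to a face of $\CC$. Let $a\in C^\infty(\R^n)$ be positive, with $a=1$ on $\CC$. There exist fields $(\Omega_k,a)$ such that, for each $\lambda\in\Lambda$, the solution in $\HH^1_0(\Omega_k)$ of $Aw+\lambda w=1$ converges in $\LL^1(\R^n)$ to $w_\B+w_\CC$, where $w_\B\in\HH^1_0(\B)$ and $w_\CC\in\HH^1_0(\CC)$ solve
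$$
Aw_\B+\lambda w_\B=1,\qquad-\Delta w_\CC+(\lambda+1/s)w_\CC=1 .
$$
Moreover $\max w_\CC\leq s/(1+\lambda s)$, and $\max w_\CC$ tends to this bound as the side of $\CC$ tends to infinity.
\end{myProp}

\begin{proof}
Take $\CC_k$ from Theorem~\ref{CMthm} with $\mu=1/s$. The solutions $w_k\in\HH^1_0(\CC_k)$ of $-\Delta w_k=1-\lambda w_k$ are bounded in $\HH^1_0(\CC)$. Along any weakly convergent subsequence, the right-hand sides converge strongly in $\LL^2(\CC)$, so Theorem~\ref{CMthm} identifies the limit as $w_\CC$.

Fix a large $k$, and join $\B$ to the nearest face of $\CC_k$ by a thin circular cylinder around the line through the centers. This gives a connected Lipschitz open set. As the radius of the cylinder decreases to $0$, the corresponding solutions decrease and stay bounded in $\HH^1(\R^n)$. Their limit vanishes a.e.\ outside the Lipschitz set $\B\cup\CC_k$. It therefore belongs to $\HH^1_0(\B\cup\CC_k)$, and it equals $w_\B+w_k$. We define $\Omega_k$ by choosing a radius for which the $\LL^1$ error is less than $1/k$ for all $\lambda\in\Lambda$.

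The last assertion follows by comparing $w_\CC$ with the constant $s/(1+\lambda s)$ and with the radial solution in the ball inscribed in $\CC$.
\end{proof}

\section{The function $\Gamma$}\label{appGamma}

Each $f_\theta$ is increasing and concave, with $f_\theta(s)\sim s$ at $0$ and $f_\theta(s)\to1$ at infinity. Since $\theta^{-1}\log(1+\theta s)$ decreases with $\theta$, so does $f_\theta(s)$. Hence the minima in~\eqref{Gamma} are attained, and $\Gamma$ increases on $[0,1]$ and decreases on $[1,\infty[$.

The logarithmic derivative of $f_1/f_0$ is $1/(s+s^2)-1/(\mathrm{e}^s-1)$. It vanishes only at the positive root $s_*=1.79328\ldots$ of $\mathrm{e}^s=1+s+s^2$, and
$$
\Gamma(0)=1-\frac{s_*}{(1+s_*)^2}=0.7701\ldots
$$
Next, with $x:=\sqrt{1+2s}$,
$$
\frac{f_1(s)}{f_{1/2}(s)}=1-\frac s{(1+s)(4+s)},\qquad\frac{f_2(s)}{f_1(s)}=\frac{x^2+1}{x^2+x}.
$$
These are minimal at $s=2$ and at $x=1+\sqrt2$ respectively, which gives $\Gamma(1/2)=8/9$ and $\Gamma(2)=2\sqrt2-2$.

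Finally, concavity and monotonicity give $f_\theta(s)\geq\min(s,1)f_\theta(1)\geq f_1(s)f_\theta(1)$. Thus $\Gamma(\theta)\geq f_\theta(1)$ for $\theta\geq1$, and $f_\theta(1)\sim(\log\theta)/\theta$. Conversely, $f_\theta(s)/f_1(s)\sim(1+1/s)(\log\theta)/\theta$ for each fixed $s$. Letting $s\to\infty$, we obtain $\Gamma(\theta)\sim(\log\theta)/\theta$.

\end{document}
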